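\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\EN}{\mathcal{E}_{\mathfrak{N}}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Hoeffding's inequality with operator endpoints]{Hoeffding's inequality with operator endpoints in noncommutative probability spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
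We study how far the noncommutative Hoeffding inequality of Sadeghi and Moslehian can be improved by letting the endpoints be operators. Let $x_1,\dots,x_n$ be self-adjoint and successively independent over a subalgebra $\N$, let $a_j\leq x_j\leq b_j$ with $a_j,b_j\in\N$, and put $c_j=b_j-a_j$. If $\|\sum_jc_j^2\|\leq v$ and $\|\sum_j\|c_j\|c_j\|\leq w$ with $0<v\leq w$, then the centered sum $S$ satisfies
\[
\Prob(S\geq t)\leq\min\left\{\exp\left(\frac{-2t^2}{\Lambda(v,w)}\right),\ \left(1+\frac{t^2}{v}\right)^{-2}\right\}\qquad(t>0),
\]
where $\Lambda$ is the logarithmic mean. We construct Rademacher series of matrices which show that neither term can be substantially improved. The variance $\Lambda(v,w)$ is optimal within a factor $5/4$ for every ratio $w/v>1$, and it is asymptotically exact as $w/v\to\infty$. If only $v$ is given, the largest possible tail is asymptotic to $v^2/(16t^4)$ as $t/\sqrt v\to\infty$. The corresponding Rosenthal inequality with parameters $1<r\leq2\leq p$ holds if and only if $p\leq 2r/(r-1)$.
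\end{abstract}

\maketitle

\section{Introduction}

Throughout, $(\M,\tau)$ is a noncommutative probability space, that is, a von Neumann algebra with a normal faithful tracial state. We write $\|x\|$ for the operator norm, $\|x\|_p=\tau(|x|^p)^{1/p}$, and $p'=p/(p-1)$. For self-adjoint $x$ we put $\Prob(x\geq t)=\tau(\chi_{[t,\infty)}(x))$. A \emph{density} is a positive $\rho\in\M$ with $\tau(\rho)=1$. If $\rho\leq K$ for a number $K$, then H\"older's inequality gives
\begin{equation}\label{holder}
|\tau(\rho x)|\leq K^{1/p}\|x\|_p .
\end{equation}
Densities detect tails. Indeed, if $e=\chi_{[t,\infty)}(x)\neq0$, then the density $\rho=e/\tau(e)$ satisfies
\begin{equation}\label{detect}
\rho\leq\frac1{\Prob(x\geq t)}\qquad\text{and}\qquad\tau(\rho x)\geq t.
\end{equation}

Let $\N\subseteq\A_1,\dots,\A_n\subseteq\M$ be unital von Neumann subalgebras. Put $\M_0=\N$ and let $\M_j$ be the von Neumann algebra generated by $\A_1,\dots,\A_j$. The trace preserving conditional expectations onto $\N$ and $\M_j$ are denoted by $\EN$ and $\E_j$. The $\A_j$ are \emph{successively independent over} $\N$ if $\EN(xy)=\EN(x)\EN(y)$ whenever $x\in\A_j$ and $y\in\M_{j-1}$. Taking traces in this identity shows that
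\begin{equation}\label{ind}
\E_{j-1}(x)=\EN(x)\qquad(x\in\A_j).
\end{equation}
Bounded independent random $d\times d$ matrices $x_j$ fit into this framework, with $\M=L^\infty(\Omega)\otimes M_d$, $\tau=\mathbb{E}\otimes d^{-1}{\rm Tr}$, $\N=M_d$, and $\A_j$ the algebra of bounded matrix-valued functions of $x_j$. All our examples are of this kind.

We shall use two known inequalities.

\begin{lemma}\label{known}
{\rm(i) (Araki--Lieb--Thirring inequality, \cite{KOS})} If $h,y\in\M$ are positive and $1\leq p<\infty$, then $\|h^{1/2}yh^{1/2}\|_p^p\leq\tau(h^py^p)$.

{\rm(ii) (Burkholder inequality, \cite{JX})} For $2\leq p<\infty$ there is a constant $C_p$ such that all self-adjoint $\xi_j\in\M_j$ with $\E_{j-1}(\xi_j)=0$ satisfy
\[
\Big\|\sum_j\xi_j\Big\|_p\leq C_p\bigg\{\Big\|\sum_j\E_{j-1}(\xi_j^2)\Big\|_{p/2}^{1/2}+\Big(\sum_j\|\xi_j\|_p^p\Big)^{1/p}\bigg\}.
\]
\end{lemma}

In 1963, Hoeffding \cite{HOE} proved that the centered sum $S$ of independent random variables $a_j\leq x_j\leq b_j$ satisfies
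\begin{equation}\label{classical}
\Prob(S\geq t)\leq\exp\left\{\frac{-2t^2}{\sum_j(b_j-a_j)^2}\right\}.
\end{equation}
Following the work of Junge and Zeng \cite{JZ} on Bennett's inequality, Sadeghi and Moslehian \cite{SM} obtained \eqref{classical} for successively independent operators with a common scalar mean. They also gave a Rosenthal inequality with a parameter $1\leq r\leq2$; see \cite{SM2, JOWZ} for later results on martingales. In \cite{SM} the independence is over an arbitrary algebra $\N$, but the endpoints $a_j,b_j$ are real numbers. It is natural to let them belong to $\N$. When $\M$ is commutative, conditioning on $\N$ shows that \eqref{classical} then holds with the variance $\|\sum_j(b_j-a_j)^2\|$. We ask how much of this improvement survives in general.

\begin{definition}\label{def}
A \emph{family} consists of self-adjoint $x_j\in\A_j$ and $a_j,b_j\in\N$ with $a_j\leq x_j\leq b_j$ $(1\leq j\leq n)$, where the $\A_j$ are successively independent over $\N$. We write
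\[
c_j=b_j-a_j,\qquad\xi_j=x_j-\EN(x_j),\qquad S=\sum_{j=1}^n\xi_j .
\]
For $0<v\leq w$, we speak of a \emph{$(v,w)$-family} if
\[
\Big\|\sum_{j=1}^nc_j^2\Big\|\leq v\qquad\text{and}\qquad\Big\|\sum_{j=1}^n\|c_j\|c_j\Big\|\leq w.
\]
\end{definition}

The first of these norms never exceeds the second, and for scalar endpoints both equal $\sum_j(b_j-a_j)^2$.

The closest earlier results are the matrix Hoeffding and bounded differences inequalities of Tropp \cite{TRO}, of Mackey, Jordan, Chen, Farrell and Tropp \cite{MAC}, and of Paulin, Mackey and Tropp \cite{PMT}; an intrinsic dimension version appears in \cite{MR}. They assume operator bounds on the \emph{squares} of the increments. This is stronger than two-sided bounds on the increments, because squaring is not operator monotone. From $-c\leq y\leq c$ one does get $y^2\leq\|c\|c$, so for a $(v,w)$-family of random matrices these results yield a variance of order $w$.

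In this paper we show that the correct variance is neither $v$ nor $w$, but their logarithmic mean
\[
\Lambda(v,w)=\int_0^1v^{s}w^{1-s}\,ds=\frac{w-v}{\log w-\log v},\qquad\Lambda(v,v)=v.
\]
Section 2 proves \eqref{classical} with this variance, together with the bound $(1+t^2/v)^{-2}$, which does not involve $w$. Section 3 gives an example, built on a Hamming ball, which shows that for each ratio $w/v>1$ no variance below $\frac45\Lambda(v,w)$ is possible. The factor $\frac45$ improves to $1-o(1)$ as $w/v\to\infty$; we do not determine the exact best variance at a fixed ratio $w/v>1$. In Section 4 we find the logarithm of the largest possible tail within a factor $12$ for all $v\leq w$ and $t\geq\sqrt v$. We also show that, when $w$ is unrestricted, the largest tail is $(1+o(1))v^2/(16t^4)$ as $t/\sqrt v\to\infty$. For $d\times d$ random matrices the familiar factor $\sqrt{\log d}$ accordingly becomes $(\frac12+o(1))d^{1/4}$. Section 5 finds the exact range of exponents in which the Rosenthal inequality of \cite{SM} admits operator endpoints.

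\section{Hoeffding inequality}

In this section we prove the upper bounds. We use Marton's entropy method \cite{MAR}, which was adapted to quantum product states in \cite{DMTL}. For a family we put
\[
z_j=x_j-\frac{a_j+b_j}{2},\qquad h_j=\frac{c_j}{2},\qquad\text{so that}\quad-h_j\leq z_j\leq h_j .
\]
These order relations enter through the following lemma.

\begin{lemma}\label{order}
Let $-h\leq z\leq h$ in $\M$, let $y_1,y_2\in\M$ be positive and let $1<p<\infty$. Then
\[
\tau(zy_1zy_2)\leq\tau(h^py_1^p)^{1/p}\,\tau(h^{p'}y_2^{p'})^{1/p'}.
\]
\end{lemma}

\begin{proof}
Replacing $h$ by $h+\varepsilon$ and letting $\varepsilon\downarrow0$, we may assume that $h$ is invertible. Then $u=h^{-1/2}zh^{-1/2}$ is a contraction, and
\begin{align*}
\tau(zy_1zy_2)&=\tau\big(u\,h^{1/2}y_1h^{1/2}\,u\,h^{1/2}y_2h^{1/2}\big)\\
&\leq\|h^{1/2}y_1h^{1/2}\|_p\,\|h^{1/2}y_2h^{1/2}\|_{p'} .
\end{align*}
Now apply Lemma \ref{known}(i).
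\end{proof}

For an invertible density $\rho$ and self-adjoint $y,z$, let
\[
\Ent(\rho)=\tau(\rho\log\rho),\qquad\langle y,z\rangle_\rho=\int_0^1\tau(y\rho^sz\rho^{1-s})\,ds .
\]
The latter is a real inner product, named after Bogoliubov, Kubo and Mori. Its relation to the Hessian of the entropy is well known (see \cite{PT, GR}) and gives a weighted form of Pinsker's inequality. We include the short proof.

\begin{lemma}\label{pinsker}
Let $\sigma_0,\sigma_1$ be invertible densities, $\Delta=\sigma_1-\sigma_0$ and $\sigma_\theta=\sigma_0+\theta\Delta$. Suppose that $\tau(\Delta\log\sigma_0)=0$, that $z$ is self-adjoint, and that $\langle z,z\rangle_{\sigma_\theta}\leq V$ for $0\leq\theta\leq1$. Then $D=\Ent(\sigma_1)-\Ent(\sigma_0)\geq0$ and $\tau(\Delta z)^2\leq2VD$.
\end{lemma}

\begin{proof}
Put $F(\theta)=\Ent(\sigma_\theta)$ and $y_\theta=\frac{d}{d\theta}\log\sigma_\theta$. Since $\tau(\Delta)=0$, we have $F'(\theta)=\tau(\Delta\log\sigma_\theta)$, so $F'(0)=0$ and $F''(\theta)=\tau(\Delta y_\theta)$. Differentiating $\sigma_\theta=\exp(\log\sigma_\theta)$ by Duhamel's formula gives $\Delta=\int_0^1\sigma_\theta^sy_\theta\sigma_\theta^{1-s}ds$. Hence
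\[
F''(\theta)=\langle y_\theta,y_\theta\rangle_{\sigma_\theta}\geq0,\qquad\tau(\Delta z)^2=\langle z,y_\theta\rangle_{\sigma_\theta}^2\leq VF''(\theta).
\]
It remains to use $D=\int_0^1(1-\theta)F''(\theta)\,d\theta$.
\end{proof}

\begin{theorem}[Hoeffding inequality with operator endpoints]\label{main}
For every $(v,w)$-family and every density $\rho\leq K$,
\begin{equation}\label{dens}
\tau(\rho S)^2\leq\min\Big\{\tfrac12\Lambda(v,w)\log K,\ v\big(\sqrt K-1\big)\Big\}.
\end{equation}
Consequently, for all $t>0$,
\begin{equation}\label{tail}
\Prob(S\geq t)\leq\min\left\{\exp\left(\frac{-2t^2}{\Lambda(v,w)}\right),\ \left(1+\frac{t^2}{v}\right)^{-2}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{detect} it suffices to prove \eqref{dens}. If $K=1$, then $\rho=1$ and $\tau(\rho S)=0$, so let $K>1$. Replacing $\rho$ by $(1-\varepsilon)\rho+\varepsilon$, we may assume that $\rho$ is invertible. Put
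\[
\rho_j=\E_j(\rho),\qquad\Delta_j=\rho_j-\rho_{j-1},\qquad D_j=\Ent(\rho_j)-\Ent(\rho_{j-1}).
\]
The element $\Delta_j$ is orthogonal to $\M_{j-1}$, which contains $\log\rho_{j-1}$ and $a_j+b_j$. Together with \eqref{ind}, this gives
\[
\tau(\Delta_j\log\rho_{j-1})=0,\qquad\tau(\rho\xi_j)=\tau(\Delta_jx_j)=\tau(\Delta_jz_j).
\]
Let $V_j$ be the supremum of $\langle z_j,z_j\rangle_\sigma$ as $\sigma$ runs over the segment from $\rho_{j-1}$ to $\rho_j$. Since $\Ent(\rho_0)\geq0$ and $\Ent(\rho_n)\leq\log K$, we have $\sum_jD_j\leq\log K$. Lemma \ref{pinsker} and the Cauchy--Schwarz inequality now yield
\begin{equation}\label{marton}
\tau(\rho S)^2\leq\Big(\sum_j\sqrt{2V_jD_j}\Big)^2\leq2\log K\sum_jV_j .
\end{equation}

We estimate $\sum_jV_j$ in two ways. Every $\sigma$ on any of the above segments satisfies $\sigma\leq K$ and induces the same state $\varphi(y)=\tau(\sigma y)=\tau(\rho y)$ on $\N$. Also
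\[
\langle z_j,z_j\rangle_\sigma=2\int_0^{1/2}I_j(s)\,ds,\qquad I_j(s)=\tau(z_j\sigma^sz_j\sigma^{1-s}).
\]
Fix $0<s<1/2$.

First, Lemma \ref{order} with $p=1/s$ gives
\[
4I_j(s)\leq\varphi\big(c_j^{1/s}\big)^s\,\varphi\big(c_j^{1/(1-s)}\big)^{1-s}.
\]
The first factor is at most $\|c_j\|^{1-2s}\varphi(c_j^2)^s$. By H\"older's inequality for the distribution of $c_j$ under $\varphi$, the second is at most $\varphi(c_j)^{1-2s}\varphi(c_j^2)^s$. Thus
\[
4I_j(s)\leq\varphi\big(\|c_j\|c_j\big)^{1-2s}\varphi(c_j^2)^{2s},
\]
and the right side does not depend on $\sigma$. H\"older's inequality for the sum over $j$ gives
\begin{equation}\label{first}
4\sum_jV_j\leq2\int_0^{1/2}w^{1-2s}v^{2s}\,ds=\Lambda(v,w).
\end{equation}

Second, Lemma \ref{order} with $p=2$ gives
\[
4I_j(s)\leq\tau(c_j^2\sigma^{2s})^{1/2}\,\tau(c_j^2\sigma^{2-2s})^{1/2}.
\]
We have $\sigma^{2-2s}\leq K^{1-2s}\sigma$. H\"older's inequality for the distribution of $\sigma$ under the positive functional $\tau(c_j^2\,\cdot\,)$ gives $\tau(c_j^2\sigma^{2s})\leq\tau(c_j^2)^{1-2s}\varphi(c_j^2)^{2s}$. Thus
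\[
4I_j(s)\leq K^{1/2-s}\,\tau(c_j^2)^{1/2-s}\,\varphi(c_j^2)^{1/2+s}.
\]
Summing as before, we obtain
\begin{equation}\label{second}
4\sum_jV_j\leq2v\int_0^{1/2}K^{1/2-s}\,ds=\frac{2v(\sqrt K-1)}{\log K}.
\end{equation}
Inserting \eqref{first} and \eqref{second} into \eqref{marton} proves \eqref{dens}.
\end{proof}

\begin{remark}
Applying the theorem also to the $-x_j$ bounds $\Prob(|S|\geq t)$ by twice the right side of \eqref{tail}. For scalar endpoints we may take $v=w=\sum_j(b_j-a_j)^2$, and we recover \cite[Theorem 3.1]{SM}. Independence was used only through \eqref{ind}. The theorem therefore holds for any adapted sequence with endpoints in the initial algebra, with $S=\sum_j(x_j-\E_{j-1}(x_j))$.
\end{remark}

\section{Optimality of the variance}

We now show that the logarithmic mean cannot be avoided. From here on, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform random signs.

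\begin{example}\label{ball}
Fix $0<\delta<1/2$ and $0<\alpha\leq1$. Let $m=\lfloor\delta n\rfloor$, and let $B$ be the Hamming ball of all $\omega\subseteq\{1,\dots,n\}$ with $|\omega|\leq m$. On the space with orthonormal basis $(e_\omega)_{\omega\in B}$ define
\[
h_je_\omega=\begin{cases}e_\omega,&j\in\omega,\\ \alpha e_\omega,&j\notin\omega,\end{cases}
\qquad
X_je_\omega=\begin{cases}e_{\omega\triangle\{j\}},&\omega\triangle\{j\}\in B,\\ 0,&\text{otherwise}.\end{cases}
\]
The matrices $h_j\pm\sqrt\alpha X_j$ are direct sums of the positive blocks
\[
\begin{pmatrix}\alpha&\pm\sqrt\alpha\\ \pm\sqrt\alpha&1\end{pmatrix}\qquad\text{and}\qquad(\alpha).
\]
So $x_j=\sqrt\alpha\,\varepsilon_jX_j$, $a_j=-h_j$, $b_j=h_j$ is a family. Since $\|h_j\|\leq1$ and $|\omega|\leq\delta n$ on $B$, it is a $(v,w)$-family with
\begin{equation}\label{vw}
v=4n\big(\delta+(1-\delta)\alpha^2\big),\qquad w=4n\big(\delta+(1-\delta)\alpha\big).
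\end{equation}
Conjugation by the diagonal unitary $e_\omega\mapsto(\prod_{j\in\omega}\varepsilon_j)e_\omega$ sends $\varepsilon_jX_j$ to $X_j$. Hence, for every choice of signs, $S$ is unitarily equivalent to $\sqrt\alpha\,G$, where $G=\sum_jX_j$ is the adjacency matrix of $B$.
\end{example}

The largest eigenvalue of $G$ is familiar in coding theory \cite{FT}, and its whole spectrum is described in \cite{AS}. We derive the estimate that we need from the standard commutation relation for the raising operator on the cube. Write $\eta(\gamma)=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)$, and recall that $|B|\leq e^{n\eta(\delta)}$.

\begin{lemma}\label{count}
In Example \ref{ball}, for each $0\leq\gamma<\delta$ there are numbers
\[
t_n=(2+o(1))\,n\sqrt{\alpha(\delta-\gamma)(1-\delta-\gamma)}\qquad(n\to\infty)
\]
such that $\Prob(S\geq t_n)\geq\exp\{-n(\eta(\delta)-\eta(\gamma))+o(n)\}$. In particular, if $C,V>0$ satisfy $\Prob(S\geq t)\leq C\exp\{-2t^2/(nV)\}$ for all $n$ and all $t>0$, then
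\begin{equation}\label{lowV}
V\geq\frac{8\alpha(1-2\delta)}{\log((1-\delta)/\delta)}.
\end{equation}
\end{lemma}

\begin{proof}
We work first on the whole cube. Let $L_k$ be the span of the $e_\omega$ with $|\omega|=k$, and let $Ue_\omega=\sum_{j\notin\omega}e_{\omega\cup\{j\}}$. Then $U^*U-UU^*=n-2k$ on $L_k$, and $G$ is the compression of $U+U^*$ to $L_0\oplus\dots\oplus L_m$. Put $i=\lfloor\gamma n\rfloor$ and $Z=L_i\cap\ker U^*$. By Stirling's formula,
\[
\dim Z\geq\binom ni-\binom n{i-1}=\frac{n-2i+1}{n-i+1}\binom ni=e^{n\eta(\gamma)+o(n)}.
\]
The commutation relation and induction on $l$ give
\[
U^*U^{l+1}\zeta=(l+1)(n-2i-l)\,U^l\zeta\qquad(\zeta\in Z).
\]
Put $\beta_k=\sqrt{(k-i+1)(n-i-k)}$. It follows that the maps
\[
J_k=(\beta_i\cdots\beta_{k-1})^{-1}U^{k-i}:Z\to L_k\qquad(i\leq k\leq m)
\]
are isometries, and that $UJ_k=\beta_kJ_{k+1}$ for $k<m$. Let $\ell=\lfloor\sqrt n\rfloor$. For large $n$ we have $m-\ell\geq i$, and $J=\ell^{-1/2}\sum_{k=m-\ell+1}^mJ_k$ is an isometry such that $J^*GJ$ is the scalar
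\[
\lambda_n=\frac2\ell\sum_{k=m-\ell+1}^{m-1}\beta_k=(2+o(1))\,n\sqrt{(\delta-\gamma)(1-\delta-\gamma)}.
\]
By the min--max principle, $G$ has at least $\dim Z$ eigenvalues in $[\lambda_n,\infty)$. So with $t_n=\sqrt\alpha\,\lambda_n$ we have $\Prob(S\geq t_n)\geq\dim Z/|B|$, which is the first assertion.

Comparing this with the assumed upper bound and letting $n\to\infty$, we get
\[
V\geq\frac{8\alpha(\delta-\gamma)(1-\delta-\gamma)}{\eta(\delta)-\eta(\gamma)}.
\]
Now let $\gamma\uparrow\delta$ and use $\eta'(\delta)=\log((1-\delta)/\delta)$.
\end{proof}

For $\kappa>1$, let $H(\kappa)$ be the infimum of the numbers $H>0$ for which there is a finite constant $C$ such that
\[
\Prob(S\geq t)\leq C\exp\left\{\frac{-2t^2}{Hv}\right\}
\]
for all $t,v>0$ and all $(v,\kappa v)$-families. Thus $H(w/v)\,v$ is the best variance, even when an arbitrary constant is allowed in front.

\begin{theorem}[Optimal variance]\label{variance}
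For every $\kappa>1$,
\[
\frac45\cdot\frac{\kappa-1}{\log\kappa}\ \leq\ \frac{2\kappa(\kappa-1)}{(2\kappa-1)\log(2\kappa-1)}\ \leq\ H(\kappa)\ \leq\ \frac{\kappa-1}{\log\kappa}.
\]
In particular, $H(\kappa)/\Lambda(1,\kappa)\to1$ both as $\kappa\to1$ and as $\kappa\to\infty$. The lower bounds remain true if one admits only Rademacher series of real symmetric matrices with diagonal endpoints.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{main}. In Example \ref{ball} take $\alpha=1/(2\kappa-1)$ and $\delta=\alpha^2/(1+\alpha^2)$. By \eqref{vw}, $v=8n\delta$ and $w/v=(1+\alpha^{-1})/2=\kappa$. Hence \eqref{lowV} applies with $V=8\delta H$ for every admissible $H$, and
\[
H(\kappa)\geq\frac{\alpha(1-2\delta)}{\delta\log((1-\delta)/\delta)}=\frac{\alpha^{-1}-\alpha}{2\log\alpha^{-1}}=\frac{2\kappa(\kappa-1)}{(2\kappa-1)\log(2\kappa-1)}.
\]
The leftmost inequality says that $\psi(\kappa)=5\kappa\log\kappa-2(2\kappa-1)\log(2\kappa-1)$ is nonnegative. We have $\psi(1)=0$ and $\psi'(\kappa)=1+\log(\kappa^5/(2\kappa-1)^4)$. The last quotient is smallest at $\kappa=5/2$, where it equals $3125/8192>1/e$. So $\psi'>0$.
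\end{proof}

We can also express the result through $\nu^2=\sum_j\|b_j-a_j\|^2$, the direct analogue of the variance in \cite{SM}, and $\sigma^2=\|\sum_j(b_j-a_j)^2\|$, the variance in the commutative case. Up to a logarithm, one can go exactly halfway from $\nu^2$ to $\sigma^2$, namely to their geometric mean.

\begin{corollary}
Let $0<\sigma<\nu$. Every family with $\|\sum_jc_j^2\|\leq\sigma^2$ and $\sum_j\|c_j\|^2\leq\nu^2$ satisfies
\[
\Prob(S\geq t)\leq\exp\left\{-2t^2\,\frac{\log(\nu/\sigma)}{\sigma(\nu-\sigma)}\right\}\qquad(t>0).
\]
If the coefficient $2$ is replaced by a larger number, the inequality fails for every sufficiently large ratio $\nu/\sigma$, even with a constant factor in front.
\end{corollary}

\begin{proof}
For any state $\varphi$ we have $\sum_j\|c_j\|\varphi(c_j)\leq\nu(\sum_j\varphi(c_j^2))^{1/2}\leq\sigma\nu$. So Theorem \ref{main} applies with $v=\sigma^2$ and $w=\sigma\nu$.

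For large $R$, take $\delta=1/(R^2\log R)$ in Example \ref{ball} and define $\alpha$ by $\delta+(1-\delta)\alpha^2=R^{-2}$. The hypotheses hold with $\nu^2=4n$ and $\sigma=\nu/R$. The inequality with a coefficient $c$ in place of $2$ would give \eqref{lowV} with
\[
V=\frac2c\cdot\frac{4(R-1)}{R^2\log R}.
\]
But $\alpha=(1+o(1))/R$ as $R\to\infty$, so the right side of \eqref{lowV} is $(4+o(1))/(R\log R)$. For $c>2$ this is a contradiction once $R$ is large.
\end{proof}

\section{Quartic tail inequality}

In this section we show that the polynomial term in \eqref{tail} is also needed, and we find its best asymptotic constant. The extremal family uses the usual row and column matrices from the theory of noncommutative Khintchine inequalities, with suitably unbalanced endpoints.

\begin{example}\label{star}
Let $1<r\leq2$ and $k\geq1$, and let $e_{ij}$ $(0\leq i,j\leq k)$ be the matrix units of $M_{k+1}$. For $1\leq j\leq k$ put
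\[
x_j=k^{-1/(2r)}\varepsilon_j(e_{0j}+e_{j0}),\qquad b_j=-a_j=h_j=k^{-1/r}e_{00}+e_{jj}.
\]
The same $2\times2$ computation as in Example \ref{ball} shows that this is a family. We have $\|h_j\|=1$ and $\sum_jh_j^r=1$. For every choice of signs, the nonzero eigenvalues of $S$ are $\pm k^{1/2-1/(2r)}=\pm k^{1/(2r')}$, and both are simple.
\end{example}

For $u>0$ and $\kappa\geq1$, let $P(u,\kappa)$ be the supremum of $\Prob(S\geq u\sqrt v)$ over all $v>0$ and all $(v,\kappa v)$-families. Let $P(u)=\sup_\kappa P(u,\kappa)$.

\begin{theorem}\label{envelope}
For all $u>0$ and $\kappa\geq1$,
\[
\frac{1}{16u^4+2}\exp\left\{\frac{-12u^2}{\Lambda(1,\kappa)}\right\}\leq P(u,\kappa)\leq\min\left\{\frac1{(1+u^2)^2},\ \exp\left(\frac{-2u^2}{\Lambda(1,\kappa)}\right)\right\}.
\]
In particular, if $u\geq1$ and $Q=\log(1+u^2)+u^2/\Lambda(1,\kappa)$, then
\[
Q\leq-\log P(u,\kappa)\leq12Q .
\]
\end{theorem}

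\begin{proof}
The upper bound is \eqref{tail}. For the lower bound, put
\[
k=\min\{\lfloor\kappa^2\rfloor,\lceil16u^4\rceil\},\qquad m=\lceil4u^2/\sqrt k\rceil .
\]
Place a copy of Example \ref{star} with $r=2$ in each factor of $M_{k+1}^{\otimes m}$, using independent signs. The resulting $mk$ variables satisfy $\|\sum_jc_j^2\|=4m$ and $\|\sum_j\|c_j\|c_j\|=4m\sqrt k$. They therefore form a $(v,\kappa v)$-family with $v=4m$. Their sum always has the eigenvalue $mk^{1/4}\geq u\sqrt v$, so
\[
P(u,\kappa)\geq(k+1)^{-m}\geq\frac{\exp\{-(m-1)\log(k+1)\}}{16u^4+2}.
\]
If $k=\lceil16u^4\rceil$, then $m=1$ and we are done. Otherwise $\kappa^2/2\leq k\leq\kappa^2$, and
\[
(m-1)\log(k+1)\leq4\sqrt2\,u^2\,\frac{2\log\kappa+\kappa^{-2}}{\kappa}\leq\frac{8\sqrt2\,u^2}{\Lambda(1,\kappa)}.
\]
The last step is clear for $\kappa=1$, and for $\kappa>1$ it is equivalent to $(\kappa-1)/\kappa^2\leq2\log\kappa$, which holds because $\log\kappa\geq(\kappa-1)/\kappa$. Since $8\sqrt2<12$, the lower bound follows. For the final assertion, bound the minimum by the geometric mean, and note that $16u^4+2\leq(1+u^2)^6$ for $u\geq1$.
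\end{proof}

To find the exact asymptotics of $P(u)$, we use the positive map
\[
\Phi:\N\to\N,\qquad\Phi(y)=\sum_j\EN(\xi_jy\xi_j).
\]

\begin{lemma}\label{phi}
Let $1<r\leq2$, and consider a family with $\sum_jh_j^r\leq1$. Then $\|\xi_j\|\leq2$, and the following hold.

{\rm(i)} $\|\Phi(y)\|_{r'}\leq\|y\|_{r'}$ for every positive $y\in\N$.

{\rm(ii)} For every projection $f\in\N$ and $2\leq p<\infty$,
\[
\|fSf\|_p\leq2C_p\Big\{\|f\Phi(f)f\|_{p/2}^{1/2}+\tau(f\Phi(f))^{1/p}\Big\}.
\]
\end{lemma}

\begin{proof}
We have $\|z_j\|\leq\|h_j\|\leq1$ and $\xi_j=z_j-\EN(z_j)$, so $\|\xi_j\|\leq2$. Since $r'\geq r$, also $\sum_jh_j^{r'}\leq1$. For positive $y,y_1\in\N$,
\[
\EN(\xi_jy\xi_j)=\EN(z_jyz_j)-\EN(z_j)\,y\,\EN(z_j)\leq\EN(z_jyz_j).
\]
Hence Lemma \ref{order} and H\"older's inequality give
\[
\tau(\Phi(y)y_1)\leq\sum_j\tau(h_j^{r'}y^{r'})^{1/r'}\tau(h_j^ry_1^r)^{1/r}\leq\|y\|_{r'}\|y_1\|_r .
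\]
Taking $y_1=\Phi(y)^{r'-1}$ proves (i).

By \eqref{ind}, the $f\xi_jf$ are martingale differences with $\sum_j\E_{j-1}((f\xi_jf)^2)=f\Phi(f)f$. Moreover $\sum_j\|f\xi_jf\|_p^p\leq2^{p-2}\tau(f\Phi(f))$. So (ii) follows from Lemma \ref{known}(ii).
\end{proof}

\begin{theorem}[Quartic tail inequality]\label{quartic}
There is an absolute constant $C$ such that, for every family with $\|\sum_jc_j^2\|\leq v$ and every density $\rho\leq K$,
\begin{equation}\label{sharpdens}
\tau(\rho S)\leq\frac{\sqrt v}{2}\big(K^{1/4}+CK^{3/16}\big).
\end{equation}
Consequently,
\begin{equation}\label{Pu}
\frac1{16u^4+2}\leq P(u)\leq\frac{(1+Cu^{-1/4})^4}{16u^4}\qquad(u>0),
\end{equation}
and $16u^4P(u)\to1$ as $u\to\infty$.
\end{theorem}

\begin{proof}
By scaling we may assume that $v=4$, so that Lemma \ref{phi} applies with $r=2$. Put
\[
R=K^{1/8}\geq1,\qquad f=\chi_{(R,\infty)}(\Phi(1))\in\N,\qquad g=1-f.
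\]
Since $\|\Phi(1)\|_2\leq1$, we have $\|f\|_2\leq R^{-1}$. Write
\[
S=fSf+gSg+(Y+Y^*),\qquad Y=fSg.
\]

We begin with the diagonal corners. Lemma \ref{phi}(i) gives $\|f\Phi(f)f\|_2\leq R^{-1}$ and $\tau(f\Phi(f))\leq R^{-2}$. Also $0\leq g\Phi(g)g\leq g\Phi(1)g\leq R$. By Lemma \ref{phi}(ii),
\[
\|fSf\|_4\leq4C_4R^{-1/2},\qquad\|gSg\|_8\leq4C_8R^{1/2}.
\]
So \eqref{holder} yields
\begin{equation}\label{diag}
\tau\big(\rho(fSf+gSg)\big)\leq4(C_4+C_8)K^{3/16}.
\end{equation}

Next put $y_j=f\xi_jg$ and $Y_j=y_1+\dots+y_j$, with $Y_0=0$. Then
\[
YY^*=f\Phi(g)f+W+Z+Z^*,
\]
where
\[
W=\sum_j\big(y_jy_j^*-\EN(y_jy_j^*)\big),\qquad Z=\sum_jY_{j-1}y_j^* .
\]
By \eqref{ind}, each of these two sums consists of martingale differences, which are orthogonal in $L^2$. Therefore
\[
\|W\|_2^2\leq\sum_j\|y_jy_j^*\|_2^2\leq4\sum_j\tau(y_jy_j^*)=4\tau(f\Phi(g))\leq4R^{-1}.
\]
Let $q_j=\EN(y_j^*y_j)=\E_{j-1}(y_j^*y_j)\geq0$. Then $\EN(Y_{j-1}^*Y_{j-1})=\sum_{i<j}q_i$ and $\sum_jq_j=g\Phi(f)g$, so
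\[
\|Z\|_2^2=\sum_j\tau(Y_{j-1}^*Y_{j-1}\,y_j^*y_j)=\sum_{i<j}\tau(q_iq_j)\leq\|g\Phi(f)g\|_2^2\leq R^{-2}.
\]
As $\|f\Phi(g)f\|_2\leq1$, we conclude that $\|YY^*\|_2\leq1+4R^{-1/2}$.

The unitary $f-g$ conjugates $Y+Y^*$ to its negative, and $Y^2=0$. Hence the positive part of $Y+Y^*$ satisfies
\[
\|(Y+Y^*)_+\|_4^4=\tfrac12\tau\big((Y+Y^*)^4\big)=\|YY^*\|_2^2 .
\]
Using \eqref{holder} again, we get
\[
\tau(\rho(Y+Y^*))\leq K^{1/4}(1+4R^{-1/2})^{1/2}\leq K^{1/4}+2K^{3/16}.
\]
Together with \eqref{diag}, this proves \eqref{sharpdens}.

Finally, suppose that $\Prob(S\geq u\sqrt v)=1/K>0$. Then $K\geq u^4$ by \eqref{tail}, so \eqref{detect} and \eqref{sharpdens} give $2u\leq K^{1/4}(1+Cu^{-1/4})$. This is the upper bound in \eqref{Pu}. The lower bound follows from Theorem \ref{envelope} by letting $\kappa\to\infty$.
\end{proof}

For random matrices our results take the following form.

\begin{corollary}
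Let $x_1,\dots,x_n$ be independent Hermitian $d\times d$ random matrices which form a $(v,w)$-family with deterministic endpoints. Then
\[
\mathbb{E}\,\lambda_{\max}\Big(\sum_{j=1}^n(x_j-\mathbb{E}x_j)\Big)\leq\min\left\{\sqrt{\tfrac12\Lambda(v,w)\log d},\ \frac{\sqrt v}2\big(d^{1/4}+Cd^{3/16}\big)\right\}.
\]
Neither term of the minimum can be multiplied by a constant smaller than $1$. If only $v$ and $d$ are prescribed, the supremum of the left side is $(\frac12+o(1))\sqrt v\,d^{1/4}$ as $d\to\infty$.
\end{corollary}

\begin{proof}
Let $e$ be the random projection onto the top eigenspace of $S$. Apply \eqref{dens} and \eqref{sharpdens} to the density $\rho=d\,e/{\rm Tr}\,e\leq d$.

Example \ref{star} with $r=2$ and $k=d-1$ has $v=4$ and $\lambda_{\max}(S)=(d-1)^{1/4}$. This proves the assertions about the second term and the supremum.

For the first term, use Example \ref{ball} with $\alpha=1/(2\kappa-1)$ and $\delta=\alpha^2/(1+\alpha^2)$. Here $\Lambda(v,w)=8n\delta\Lambda(1,\kappa)$ and $\log d\leq n\eta(\delta)$, and the spectrum of $S$ is deterministic. Lemma \ref{count} with $\gamma=0$ gives
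\[
\liminf_{n\to\infty}\frac{\lambda_{\max}(S)^2}{\frac12\Lambda(v,w)\log d}\geq\frac{\alpha(1-\delta)}{\Lambda(1,\kappa)\eta(\delta)}.
\]
As $\kappa\to\infty$ we have $\eta(\delta)\sim2\alpha^2\log\kappa$, $\Lambda(1,\kappa)\sim\kappa/\log\kappa$ and $2\alpha\kappa\to1$. So the right side tends to $1$.
\end{proof}

\section{Rosenthal inequality}

For $1\leq r\leq2\leq p<\infty$, the Rosenthal inequality of \cite[Theorem 4.1]{SM} bounds $\|S\|_p^p$ by a constant multiple of
\[
\sum_j\|\xi_j\|_p^p+\Big(\sum_j\|\xi_j\|^r\Big)^{p/r}.
\]
Up to a constant, the last term is $\|\sum_jc_j^r\|^{p/r}$ for the scalar endpoints $\pm\|\xi_j\|$ of $\xi_j$. We determine when operator endpoints may be used instead. For $r=1$ this is always possible, because $-c_j\leq\xi_j\leq c_j$ implies $\|S\|\leq\|\sum_jc_j\|$. For $r>1$ there is a critical exponent.

\begin{theorem}[Rosenthal inequality with operator endpoints]
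Let $1<r\leq2\leq p<\infty$. There is a constant $C(p,r)$ such that every family satisfies
\begin{equation}\label{ros}
\|S\|_p^p\leq C(p,r)\bigg\{\sum_{j=1}^n\|\xi_j\|_p^p+\Big\|\sum_{j=1}^n(b_j-a_j)^r\Big\|^{p/r}\bigg\}
\end{equation}
if and only if $p\leq2r/(r-1)$. In that range the first sum on the right may be omitted.
\end{theorem}

\begin{proof}
Let $p\leq2r'$. By scaling it suffices to bound $\|S\|_p$ when $\sum_jh_j^r\leq1$. Lemma \ref{phi}(i) gives $\tau(\Phi(1))\leq\|\Phi(1)\|_{r'}\leq1$. Lemma \ref{phi}(ii) with $f=1$ and exponent $2r'$ then gives
\[
\|S\|_p\leq\|S\|_{2r'}\leq4C_{2r'} .
\]
This is \eqref{ros} without the first sum.

Conversely, in Example \ref{star} we have
\[
\|S\|_p^p=\frac{2k^{p/(2r')}}{k+1},\qquad\sum_j\|\xi_j\|_p^p=\frac{2k^{1-p/(2r)}}{k+1}\leq2,\qquad\Big\|\sum_jc_j^r\Big\|^{p/r}=2^p .
\]
If $p>2r'$, the first quantity tends to infinity with $k$, so \eqref{ros} fails.
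\end{proof}

\end{document}
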